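\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}

\title{Robust Estimation in Ordinal Response Models with Many Categories using the Density Power Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal responses are often recorded on a fine scale, and each additional category brings an additional unknown cut-off. Pyne, Roy, Ghosh and Basu proved consistency and asymptotic normality of the minimum density power divergence estimator when the number $m$ of categories is fixed. We let $m$ grow with the sample size $n$. For a class of links that contains the logit and Cauchy links, and for categories of comparable probability, we show that the global minimizer is unique, consistent and asymptotically normal whenever $m=o(n/\ln n)$, even under misspecification. The usual sandwich covariance remains correct, but the centre moves by a bias of order $m/n$, which we compute at the model. For these two links and almost every slope, the uncorrected normal limit holds if and only if $m=o(\sqrt n)$. We then normalize the density power weights. At the model, the resulting estimator is asymptotically normal without bias for every sequence $m$, even when $m$ exceeds $n$ or the categories are unbalanced. Finally, for fixed $n$ and $m$ and arbitrary contamination of the responses, we show that the functional does not explode at any level below one when the tuning parameter satisfies $0<\alpha<1$. At $\alpha=1$ its breakdown point can be arbitrarily small.
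\end{abstract}

\section{Introduction}\label{sec:intro}

Many ordinal variables have far more levels than the familiar five-point scale. Clinical scores, totals of questionnaire items and grouped incomes are examples. The latent variable model of McCullagh \cite{mcc} is well suited to such data, because it assumes nothing about the spacing of the levels. In return, one cut-off has to be estimated between every two neighbouring levels, and an asymptotic theory with a fixed number of parameters may then be a poor guide.

Robust estimation in this model has been studied mainly for a fixed number $m$ of categories. Croux et al.\ \cite{croux13} weight the log-likelihood, while Iannario et al.\ \cite{ian} weight the score. Pyne et al.\ \cite{pyne} minimize the density power divergence (DPD) of Basu et al.\ \cite{basu}. Building on Ghosh and Basu \cite{gb}, they prove that the minimum DPD estimator (MDPDE) is consistent and asymptotically normal (their Theorem 5.1). They also obtain the breakdown point $1/2$ under conditions on the contamination (their Theorem 6.1). Momozaki and Nakagawa \cite{mn} give conditions for a redescending influence function and treat the $\gamma$-divergence as well, again for fixed $m$. Jana et al.\ \cite{jana} bound the breakdown point of the MDPDE in general non-homogeneous models.

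More is known about likelihood methods when the levels are numerous. Murphy et al.\ \cite{mrv} treat the semiparametric proportional odds model. Li et al.\ \cite{li} prove asymptotic normality for a continuous response censored at both ends, so that the cut-offs are bounded. Other estimating equations for transformation models are studied by Dabrowska \cite{dab}, and robust ones for the Cox model by Bednarski \cite{bed}. These results might suggest that the number of cut-offs is harmless for the MDPDE too. We show that it is not. The MDPDE has an incidental parameter bias of the kind discovered by Neyman and Scott \cite{ns}; see Hahn and Newey \cite{hn} for panel data, and Portnoy \cite{port} and Mammen \cite{mam} for other problems of growing dimension.

Our contributions are listed below.
\begin{itemize}
\item[(a)] We extend the consistency and normality theorem of \cite{pyne} from fixed $m$ to $m=o(n/\ln n)$, for categories of comparable probability and a class of links that includes the logit. The result concerns the global minimizer, allows misspecification, and places no constraint on the fitted cut-offs other than their order.
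\item[(b)] We find the leading bias in closed form. It shows that $m=o(\sqrt n)$ is the exact condition for the uncorrected normal limit, for every $\alpha\in(0,1]$ and almost every slope.
\item[(c)] We give a normalized version of the DPD estimating equations whose solution needs no condition on $m$. For equiprobable categories it has the same sandwich covariance as the MDPDE.
\item[(d)] We remove the conditions on the contamination from the breakdown theorem of \cite{pyne} when $\alpha<1$, and extend its range from $\epsilon<1/2$ to $\epsilon<1$. We show that this cannot be done at $\alpha=1$.
\end{itemize}

Section \ref{sec:model} describes the model and the MDPDE, and Section \ref{sec:ee} introduces the normalized equations. The limit theorems are stated in Section \ref{sec:asy} and the breakdown result in Section \ref{sec:rob}. Section \ref{sec:con} concludes. All proofs are in the Supplementary Material that follows the references.

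\section{Parametric Model and the Minimum DPD Estimation}\label{sec:model}

Let $Y_1,\dots,Y_n$ be independent responses in $\chi=\{1,\dots,m\}$, $m\ge2$, with non-stochastic covariates $x_i\in\R^p$. Put $g_{ij}=\Pr(Y_i=j)$ and $\delta_{ij}=1(Y_i=j)$. For a known distribution function $F$ with positive density $f$, the model probabilities are
\begin{equation}\label{model}
p_{ij}=p_{ij}(\theta)=F(\gamma_j-x_i^T\beta)-F(\gamma_{j-1}-x_i^T\beta),\qquad \theta=(\gamma,\beta),
\end{equation}
where $-\infty=\gamma_0<\gamma_1<\dots<\gamma_m=\infty$. The score is $S_{ij}=\nabla\ln p_{ij}$. The number $m$, the design and the true densities may change with $n$, while $p$, $F$ and the tuning parameter $\alpha\in(0,1]$ are fixed. Angle brackets denote the average over $i$, as in $\av{x_i}=n^{-1}\sum_ix_i$. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$.

The DPD objective function is
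\begin{equation}\label{Hn}
H_n(\theta)=\sum_{j=1}^m\av{p_{ij}^{1+\alpha}-(1+\alpha^{-1})\delta_{ij}p_{ij}^{\alpha}},
\qquad H(\theta)=\E H_n(\theta).
\end{equation}
Since the extreme cut-offs may diverge with $m$, we describe the cut-offs through $u_j=F(\gamma_j)$ and $\Delta_j=u_j-u_{j-1}$. Fix a closed ball $\mathcal B\subset\R^p$ of any radius, centred at the origin, and set
\[
\bar\Theta=\{(u,\beta):0=u_0\le u_1\le\dots\le u_m=1,\ \beta\in\mathcal B\},\qquad
\varrho(\theta,\theta')=\max_j|u_j-u_j'|+\|\beta-\beta'\|.
\]
The MDPDE $\hat\theta_\alpha$ is any global minimizer of $H_n$ on the compact set $\bar\Theta$. The best-fitting parameter $\theta_\alpha$ minimizes $H$. We say that we are \emph{at the model} if $g_{ij}=p_{ij}(\theta_\alpha)$ for all $i,j$.

Let $G(u,t)=F(F^{-1}(u)-t)$ and $G_u=\partial G/\partial u$. With $\eta_j=(u_{j-1},u_j,\beta)$, the model factorizes as
\begin{equation}\label{factor}
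p_{ij}=\Delta_jR_i(\eta_j),\qquad R_i(u,u',\beta)=\int_0^1G_u\big(u+s(u'-u),x_i^T\beta\big)\,ds .
\end{equation}
We abbreviate $R_i(\eta_j)$ to $R_{ij}$. A gradient of $R_{ij}$ or $\ln R_{ij}$ is always taken with respect to $\eta_j$.

\section{Normalized Weights and Estimating Equations}\label{sec:ee}

The MDPDE solves $\sum_j\av{(\delta_{ij}-p_{ij})p_{ij}^\alpha S_{ij}}=0$. The weight $p_{ij}^\alpha$ contains the factor $\Delta_j^\alpha$, whose estimate rests mainly on the few responses in category $j$. This is the source of the bias found below. We therefore also consider
\begin{equation}\label{norm}
\sum_{j}\av{(\delta_{ij}-p_{ij})\,\omega_{ij}S_{ij}}=0,\qquad
\omega_{ij}=\bigg(\frac{p_{ij}}{\av{p_{ij}}}\bigg)^{\alpha}=\bigg(\frac{R_{ij}}{\av{R_{ij}}}\bigg)^{\alpha}.
\end{equation}
A response is still downweighted by the power $\alpha$ of its model probability, now measured against the marginal probability of its category. Unobserved categories are deleted from the model before (\ref{norm}) is formed.

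The following system handles empty categories automatically. Introduce multipliers $\lambda_1,\dots,\lambda_m$ and define
\[
U_j=\frac{\av{\delta_{ij}\omega_{ij}}}{\av{\omega_{ij}R_{ij}}+\lambda_j},\qquad
M_j=\av{(\delta_{ij}-U_jR_{ij})\,\omega_{ij}\nabla\ln R_{ij}} .
\]
Write $M_j=(M_j^-,M_j^+,M_j^\beta)$ according to the three parts of $\eta_j$. The unknowns are $z=(u_1,\dots,u_{m-1},\lambda,\beta)$, and the equations are
\begin{align}
u_k-\textstyle\sum_{j\le k}U_j&=0,\qquad 1\le k\le m,\label{e1}\\
\lambda_k-\lambda_1-\textstyle\sum_{j<k}(M_j^++M_{j+1}^-)&=0,\qquad 2\le k\le m,\label{e2}\\
\textstyle\sum_jM_j^\beta&=0.\label{e3}
\end{align}
Let the pilot $\check\theta$ minimize $\max_k\big\|\av{(1,x_i^T)^T\{1(Y_i\le k)-G(u_k,x_i^T\beta)\}}\big\|$ over $\bar\Theta$. The \emph{normalized estimator} $\tilde\theta_\alpha$ is the $(u,\beta)$ part of the limit of Newton's iteration for (\ref{e1})--(\ref{e3}), started at $\check\theta$ and $\lambda=0$. In the iteration, $G$ is extended smoothly a little beyond $0\le u\le1$. Any other $\varrho$-consistent pilot gives the same limit with probability tending to one.

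\section{Asymptotic Properties}\label{sec:asy}

All model quantities in this section are evaluated at $\theta_\alpha$. The parameter of interest is $\tau=(\gamma_{j_1},\dots,\gamma_{j_\nu},\beta)$, where $\nu\ge0$ is fixed and the numbers $0,u_{j_1},\dots,u_{j_\nu},1$ are at least $c$ apart. Thus $\tau$ may be the slope alone and, for fixed $m$, it may be all of $\theta$. We write $[\,\cdot\,]_\tau$ for the corresponding subvector or submatrix. Define
\[
\Psi_n=\frac{\nabla^2H(\theta_\alpha)}{1+\alpha},\qquad
\Omega_n=\av{\Var(p_{iY_i}^\alpha S_{iY_i})},\qquad
\Sigma_n=[\Psi_n^{-1}\Omega_n\Psi_n^{-1}]_\tau ,
\]
and
\begin{equation}\label{bias}
b_n=\frac\alpha m\Bigg[\Psi_n^{-1}\sum_{j=1}^m\frac{\av{p_{ij}^{1+2\alpha}(S_{ij}-\bar S_j)}}{\av{p_{ij}^{1+\alpha}}}\Bigg]_\tau,
\qquad \bar S_j=\frac{\av{p_{ij}^{1+\alpha}S_{ij}}}{\av{p_{ij}^{1+\alpha}}}.
\end{equation}
We use the following assumptions.
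\begin{description}
\item[(A1)] The density $f$ is positive and $C^\infty$, and $G$ extends to a $C^\infty$ function on $[0,1]\times\R$ with $G_u>0$.
\item[(A2)] We have $\|x_i\|\le C$, and the eigenvalues of $\Gamma_n=\av{x_ix_i^T}-\av{x_i}\av{x_i}^T$ are at least $c$. The slope $\beta_\alpha$ is at distance at least $c$ from the boundary of $\mathcal B$.
\item[(A3)] For all $i$ and $j$, $c\le mg_{ij}\le C$ and $c\le m\Delta_j\le C$.
\item[(A4)] For all $\theta\in\bar\Theta$, $m^\alpha\{H(\theta)-H(\theta_\alpha)\}\ge c\,\varrho(\theta,\theta_\alpha)^2$.
\end{description}

\begin{Remark}\label{rem:links}
The logit and Cauchy links satisfy (A1), since for them
\[
G_u(u,t)=\frac{e^t}{\{u+(1-u)e^t\}^2}\quad\text{and}\quad
G_u(u,t)=\frac1{\sin^2\pi u+(\cos\pi u+t\sin\pi u)^2},
\]
respectively. The probit and complementary log-log links satisfy only the condition on $f$. Assumption (A3) says that the categories have comparable probabilities. For fixed $m$, (A4) amounts to the eigenvalue condition on $\Psi_n$ in \cite{pyne}, together with a well-separated minimum of $H$. At the model it is automatic.
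\end{Remark}

\begin{Theorem}\label{thm:main}
Assume (A1)--(A4), and let $\kappa_n=(m\ln n/n)^{1/2}\to0$.
\begin{description}
\item[(a)] With probability tending to one, $H_n$ has exactly one minimizer on $\bar\Theta$, and it satisfies
\[
\max_j|\hat\Delta_j/\Delta_j-1|+\|\hat\beta_\alpha-\beta_\alpha\|\le C\kappa_n .
\]
\item[(b)] There are non-random vectors $\mu_n=O(m/n)$ such that
\begin{equation}\label{clt}
\sqrt n\,\Sigma_n^{-1/2}(\hat\tau_\alpha-\tau_\alpha-\mu_n)\law\mathcal N(0,I_{\nu+p}).
\end{equation}
The eigenvalues of $\Sigma_n$ lie in $[c,C]$.
\item[(c)] At the model, (A4) follows from (A1)--(A3), and one may take $\mu_n=\frac mn\{b_n+O(\kappa_n)\}$.
\end{description}
If $m$ is bounded, the condition on $G$ in (A1) may be dropped.
\end{Theorem}

For fixed $m$ we have $\sqrt n\mu_n\to0$, and we recover the conclusion of Theorem 5.1 of \cite{pyne} for all four links. The next result determines how far that conclusion extends. Put
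\[
\psi_j=\frac{f(\gamma_{j-1})-f(\gamma_j)}{\Delta_j},\qquad \mathcal I_s=\frac1m\sum_j(m\Delta_j)^s\psi_j^2,\qquad f(\pm\infty)=0 .
\]

\begin{Theorem}\label{thm:sharp}
Take the logit or the Cauchy link and let $m=o(n/\ln n)$. Fix any sequence of designs as in (A2) and any sequence of cut-offs with $c\le m\Delta_j\le C$. Let the data follow the model with a slope $\beta$ in the interior of $\mathcal B$.
\begin{description}
\item[(a)] The slope part of $b_n$ equals $\alpha^2(\mathcal I_\alpha/\mathcal I_{1+\alpha})\beta+O(\|\beta\|^2)$, uniformly in $n$.
\item[(b)] If $m/\sqrt n\to0$, then $\sqrt n\,\Sigma_n^{-1/2}(\hat\tau_\alpha-\tau_\alpha)\law\mathcal N(0,I_{\nu+p})$ for every $\beta$. If $m/\sqrt n\not\to0$, this convergence fails for Lebesgue almost every $\beta$.
\end{description}
\end{Theorem}

\begin{Remark}
When $\Delta_j=1/m$ we have $\mathcal I_\alpha=\mathcal I_{1+\alpha}$. To leading order, the MDPDE then inflates a small slope by the factor $1+\alpha^2m/n$, whatever the design.
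\end{Remark}

For the normalized estimator, define
\[
\tilde\Psi_n=\sum_j\av{p_{ij}\omega_{ij}S_{ij}S_{ij}^T},\qquad
\tilde\Omega_n=\av{\Var(\omega_{iY_i}S_{iY_i})},\qquad
\tilde\Sigma_n=[\tilde\Psi_n^{-1}\tilde\Omega_n\tilde\Psi_n^{-1}]_\tau .
\]

\begin{Theorem}\label{thm:norm}
At the model, assume (A1), (A2) and $\max_j\Delta_j\le1-c$. Let $m=m_n$ be arbitrary.
\begin{description}
\item[(a)] With probability tending to one, $\tilde\theta_\alpha$ is well defined and solves (\ref{norm}). Moreover $\varrho(\tilde\theta_\alpha,\theta_\alpha)=O_P(n^{-1/2})$.
\item[(b)] We have
\[
\tilde\tau_\alpha-\tau_\alpha=\Big[\tilde\Psi_n^{-1}\sum_j\av{(\delta_{ij}-p_{ij})\omega_{ij}S_{ij}}\Big]_\tau+O_P(n^{-1}).
\]
The eigenvalues of $\tilde\Sigma_n$ lie in $[c,C]$, and $\sqrt n\,\tilde\Sigma_n^{-1/2}(\tilde\tau_\alpha-\tau_\alpha)\law\mathcal N(0,I_{\nu+p})$.
\end{description}
If $\gamma_1,\dots,\gamma_{m-1}$ lie in a fixed bounded interval, the condition on $G$ in (A1) may be dropped.
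\end{Theorem}

\begin{Remark}
The condition on $\max_j\Delta_j$ only prevents a single category from absorbing all the probability. The last sentence of the theorem covers the probit and complementary log-log links. If the categories are marginally equiprobable, then $\omega_{ij}=m^\alpha p_{ij}^\alpha$ and $\tilde\Sigma_n=\Sigma_n$, so the bias is removed at no cost in asymptotic variance.
\end{Remark}

\section{Robustness Studies}\label{sec:rob}

We now fix $n$ and $m$, as in the breakdown analysis of \cite{pyne}, and use the unrestricted space $\Theta=\{\gamma_1<\dots<\gamma_{m-1}\}\times\R^p$. The $\epsilon$-contaminated densities are $h_{ij}=(1-\epsilon)g_{ij}+\epsilon k_{ij}$, where each $(k_{ij})_{j\in\chi}$ is a probability vector. The minimum DPD functional minimizes (\ref{Hn}) with $h_{ij}$ in place of $\delta_{ij}$. It breaks down at level $\epsilon$ if it diverges along some sequence of such contaminations.

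Assumption (B4)(b) of \cite{pyne} requires $\limsup k_{ij}\le p_{ij}(\theta_\alpha)$ along that sequence. As both sides are probability vectors, this forces the contamination to converge to the model itself. The bounds of \cite{jana} require the contamination to become singular to the model, which is impossible for positive densities on a finite set. The next theorem allows every contamination.

\begin{Theorem}\label{thm:bp}
Let $f$ be continuous and positive, let the vectors $(1,x_i^T)$ span $\R^{p+1}$, and let all $g_{ij}$ be positive.
\begin{description}
\item[(a)] Let $0<\alpha<1$ and $\epsilon<1$. The minimum DPD functional exists for every $\epsilon$-contamination, and all its values lie in a single compact subset of $\Theta$.
\item[(b)] Let $\alpha=1$. For every $\epsilon\in(0,1)$ there is a correctly specified logit model, with $m=n=3$ and $p=1$, at which the functional breaks down at level $\epsilon$.
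\end{description}
\end{Theorem}

\begin{Remark}
Part (a) also prevents two cut-offs from merging. It does not bound the size of the bias, and the compact set depends on the design. Absence of explosion should not be taken for robustness on its own, since the maximum likelihood estimator does not explode under added outliers either \cite{croux02,croux13}.
\end{Remark}

\section{Conclusions}\label{sec:con}

The sandwich formula for the MDPDE remains valid when the number of categories is almost as large as the sample size. The usual centring, however, is valid only for $m=o(\sqrt n)$. Normalizing the weights within each category removes this restriction altogether. Some cases remain open. Our results for the MDPDE with unbounded $m$ do not cover unbalanced categories or the probit and complementary log-log links. The normalized estimator has been analysed only at the model.

\setcounter{section}{0}
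\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminary Results}

We work in the coordinates $(u,\beta)$, and in the proofs $\tau$ stands for $(u_{j_1},\dots,u_{j_\nu},\beta)$. The statements in terms of $\gamma$ follow by the delta method, because $F^{-1}$ is smooth on $[c,1-c]$. In Theorem \ref{thm:main} it is applied at $\tau_\alpha+\mu_n$, and the second-order term in the centre is $O(m^2/n^2)=O(\kappa_nm/n)$.

By (A1) and (A2), $c\le R_i\le C$ on $[0,1]^2\times\mathcal B$, and the derivatives of $R_i$ of each order are bounded uniformly in $i$. A \emph{direction} is $h=(\dot u,\dot\beta)$ with $\dot u_0=\dot u_m=0$. Put $\dot\eta_j(h)=(\dot u_{j-1},\dot u_j,\dot\beta)$ and
\[
S_{ij}[h]=\frac{\dot u_j-\dot u_{j-1}}{\Delta_j}+\nabla\ln R_{ij}\cdot\dot\eta_j(h),\qquad
|h|_\Delta^2=\sum_j\frac{(\dot u_j-\dot u_{j-1})^2}{\Delta_j}+\|\dot\beta\|^2 .
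\]
For a unit vector $e\in\R^{\nu+p}$ let $\varphi_e(h)=e^T[h]_\tau$.

\begin{Lemma}\label{lem:info}
Assume (A1) and the design conditions in (A2). Let $\theta\in\bar\Theta$ satisfy $0<\Delta_j\le1-c$ for all $j$.
\begin{itemize}
\item[(i)] For every $\theta'\in\bar\Theta$,
\[
\sum_j\av{(\sqrt{p'_{ij}}-\sqrt{p_{ij}})^2}\ge c\Big\{\varrho(\theta,\theta')^2+\sum_j(\sqrt{\Delta'_j}-\sqrt{\Delta_j})^2\Big\}.
\]
\item[(ii)] For every direction $h$, $c|h|_\Delta^2\le\sum_j\av{p_{ij}S_{ij}[h]^2}\le C|h|_\Delta^2$.
\item[(iii)] Let $g_{ij}\ge cp_{ij}$, and let $c\le\omega_{ij}\le C$ be any weights. Let $J$ be a bilinear form with $|J(h,k)|\le C|h|_\Delta|k|_\Delta$, and suppose $J(v,\cdot)=\varphi_e$. Then $\av{\Var(\omega_{iY_i}S_{iY_i}[v])}\ge c$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Call the left side $d^2$, and put $t_i=x_i^T\beta$, $t_i'=x_i^T\beta'$. The Hellinger distance dominates differences of cumulative probabilities, so $\av{\{G(u_k',t_i')-G(u_k,t_i)\}^2}\le d^2$ for each $k$. Applying the Lipschitz maps $G(\cdot,-t_i')$ gives
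\begin{equation}\label{grp}
\av{\{u_k'-G(u_k,t_i-t_i')\}^2}\le Cd^2 .
\end{equation}
Some $u_k$ lies in $[c/2,1-c/2]$. For this $k$, the map $t\mapsto G(u_k,t)$ has slope bounded away from zero on bounded sets. Hence the variance over $i$ of $t_i-t_i'$ is at most $Cd^2$, and (A2) gives $\|\beta-\beta'\|\le Cd$. Now (\ref{grp}) gives $|u_k'-u_k|\le Cd$ for every $k$. The remaining bound follows from
\[
\sqrt{\Delta_j'}-\sqrt{\Delta_j}=(\sqrt{p'_{ij}}-\sqrt{p_{ij}})/\sqrt{R'_{ij}}+\sqrt{\Delta_j}\,\big(\sqrt{R_{ij}/R'_{ij}}-1\big).
\]

(ii) For the lower bound, apply (i) on a larger ball to $\theta'=\theta+sh$ and let $s\to0$. The upper bound holds since $|\dot u_j|\le|h|_\Delta$ by the Cauchy--Schwarz inequality.

(iii) Write $s_j=S_{ij}[v]$, so that $\sum_jp_{ij}s_j=0$. For any constant $a$,
\[
c\sum_jp_{ij}s_j^2\le\sum_jp_{ij}s_j(\omega_{ij}s_j-a)\le\Big(\sum_jp_{ij}s_j^2\Big)^{1/2}\Big(C\sum_jg_{ij}(\omega_{ij}s_j-a)^2\Big)^{1/2}.
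\]
By (ii), the average variance is therefore at least $c|v|_\Delta^2$. Choose $h$ with $[h]_\tau=e$, interpolating the other $\dot u_j$ linearly in $u_j$. Then $|h|_\Delta\le C$, and $1=J(v,h)\le C|v|_\Delta$.
\end{proof}

\begin{Lemma}\label{lem:max}
For non-random $|\phi_{ij}|\le1$, we have $\E\max_k\big|\sum_{j\le k}\av{(\delta_{ij}-g_{ij})\phi_{ij}}\big|\le4/\sqrt n$.
\end{Lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E\max_k|\av{\varepsilon_i\phi_{iY_i}1(Y_i\le k)}|$, with independent random signs $\varepsilon_i$. Condition on the $Y_i$, sort them, and apply Doob's $L^2$ inequality to the partial sums.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The remainder of the linear expansion can be much larger than $n^{-1/2}$. We show that it is nevertheless within $o_P(n^{-1/2})$ of a constant. The idea of concentrating a remainder through its Lipschitz constant is used, for example, in \cite{kl}.

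Put $w_j=m\Delta_j$ and
\[
A(\eta)=\av{R_i(\eta)^{1+\alpha}},\quad B_j(\eta)=m\av{g_{ij}R_i(\eta)^\alpha},\quad E_j(\eta)=m\av{(\delta_{ij}-g_{ij})R_i(\eta)^\alpha},
\]
\[
\ell_j(w,\eta)=\frac{w^{1+\alpha}}{1+\alpha}A(\eta)-\frac{w^\alpha}\alpha B_j(\eta),\qquad r_j(w,\eta)=-\frac{w^\alpha}\alpha E_j(\eta).
\]
Then $A$ and $B_j$ take values in $[c,C]$. By (\ref{factor}),
\[
L:=\frac{m^\alpha H}{1+\alpha}=\frac1m\sum_j\ell_j(w_j,\eta_j),\qquad
L_n:=\frac{m^\alpha H_n}{1+\alpha}=L+\frac1m\sum_jr_j(w_j,\eta_j).
\]
Since $\alpha\le1$ and $B_j+E_j\ge0$,
\begin{equation}\label{conv}
\partial_w^2\ell_j\ge cw^{\alpha-1},\qquad \partial_w^2(\ell_j+r_j)\ge cw^{\alpha-1}.
\end{equation}

From now on $z_j=(w_j,\eta_j)$ denotes the value at $\theta_\alpha$. For a direction $h$, let $a_j(h)=m(\dot u_j-\dot u_{j-1})$, so that $\sum_ja_j(h)=0$, and let $T_jh=(a_j(h),\dot\eta_j(h))$. For a sequence $y=(y_1,\dots,y_m)$ in a normed space, put $\|y\|_q=(m^{-1}\sum_j\|y_j\|^q)^{1/q}$, with the maximum when $q=\infty$. Set
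\[
\|h\|_q=\|a(h)\|_q+\|\dot\beta\|,\qquad |h|_*=\max_j|\dot u_j|+\|\dot\beta\|\le\|h\|_1 .
\]
Then $\|(T_jh)_j\|_q\le C\|h\|_q$. By (A3), $\|h\|_2$ and $|h|_\Delta$ are equivalent up to constants.

\paragraph{Step 1: the noise.}
Let $\|E_j\|$ be the $C^3$ norm on $[0,1]^2\times\mathcal B$. At any point, each derivative of $E_j$ is a sum of independent centred terms bounded by $Cm/n$, with total variance at most $Cm/n$. Sobolev's embedding on a box containing the domain gives
\begin{equation}\label{E2}
\E\|E_j\|^2\le Cm/n .
\end{equation}
By Bernstein's inequality, such a sum exceeds $C_0\kappa_n/2$ in absolute value with probability at most $2n^{-cC_0}$, for $C_0\ge1$. Take a union bound over $j$ and over a grid of mesh $n^{-2}$, and note that the fourth derivatives of $E_j$ are at most $Cm$. For large $C_0$, the event $\mathcal E_n=\{\|E\|_\infty\le C_0\kappa_n\}$ then has probability tending to one.

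\paragraph{Step 2: the Hessian.}
The Hessian of $L$ at $\theta_\alpha$ is $J=m^\alpha\Psi_n$. With $D_j=\partial_w^2\ell_j(z_j)\in[c,C]$,
\begin{equation}\label{J}
J(h,k)=\frac1m\sum_j\nabla^2\ell_j(z_j)[T_jh,T_jk]=\frac1m\sum_jD_ja_j(h)a_j(k)+O\big(\|h\|_1|k|_*+|h|_*\|k\|_1\big).
\end{equation}
Hence $J(h,h)\ge c\|h\|_2^2-C|h|_*^2$. Also $J(h,h)\ge c|h|_*^2$ by (A4). Together these give $J(h,h)\ge c\|h\|_2^2$.

For $y_1,\dots,y_m\in\R^{p+3}$, define the direction $\mathcal Sy$ by $J(\mathcal Sy,k)=m^{-1}\sum_jy_j\cdot T_jk$ for all $k$. We claim that
\begin{equation}\label{S}
\|\mathcal Sy\|_q\le C\|y\|_q,\qquad q=1,2,\infty .
\end{equation}
Write $h=\mathcal Sy$. The case $q=2$ follows by taking $k=h$.

For $q=\infty$, fix $j$ and choose $l\ne j$ with $a_j(h)a_l(h)\le0$. Let $k^{jl}$ be the direction with $a_j=m$, $a_l=-m$, all other $a$'s zero and $\dot\beta=0$. It has $\|k^{jl}\|_1=2$. Testing with $k^{jl}$ and using (\ref{J}),
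\[
D_j|a_j(h)|\le|D_ja_j(h)-D_la_l(h)|\le C\|y\|_\infty+C\|h\|_1\le C\|y\|_\infty .
\]

Next, let $\varphi$ be a linear functional with $|\varphi(k)|\le C\|k\|_1$; each $\varphi_e$ is one. By the Hahn--Banach theorem, $\varphi(k)=m^{-1}\sum_jy_j'\cdot T_jk$ with $\|y'\|_\infty\le C$. Taking $v=\mathcal Sy'$ and using the symmetry of $J$, we obtain
\begin{equation}\label{dual}
J(v,\cdot)=\varphi,\qquad\|v\|_\infty\le C,\qquad\varphi(\mathcal Sy)=\frac1m\sum_jy_j\cdot T_jv .
\end{equation}
The supremum over such $\varphi$ gives (\ref{S}) for $q=1$.

\paragraph{Step 3: localization.}
Let $\hat\theta$ be any global minimizer. Put $\hat h=\hat\theta-\theta_\alpha$ and $a_j=a_j(\hat h)=\hat w_j-w_j$. We show that $\|\hat h\|_\infty=o(1)$, where every $o(1)$ in this step is uniform on $\mathcal E_n$.

By Jensen's inequality, $m^{-1}\sum_j(m\Delta_j)^\alpha\le1$ throughout $\bar\Theta$. So $\sup|L_n-L|\le C\kappa_n$, and $L(\hat\theta)-L(\theta_\alpha)=o(1)$. Then (A4) gives $|\hat h|_*=o(1)$, and $L(\hat\theta)\le C$ gives $m^{-1}\sum_j\hat w_j^{1+\alpha}\le C$. Therefore $L(\hat\theta)=m^{-1}\sum_j\ell_j(\hat w_j,\eta_j)+o(1)$. As $\theta_\alpha$ is a stationary point of $L$, we also have $m^{-1}\sum_j\partial_w\ell_j(z_j)a_j=O(|\hat h|_*)$. Thus
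\[
\frac1m\sum_j\{\ell_j(\hat w_j,\eta_j)-\ell_j(z_j)-\partial_w\ell_j(z_j)a_j\}=o(1).
\]
By (\ref{conv}), the $j$th term is at least $ca_j^2(1+|a_j|)^{\alpha-1}$. Hence $m^{-1}\sum_j|a_j|^{1+\alpha}=o(1)$, and H\"older's inequality yields
\begin{equation}\label{eta}
\frac1m\sum_j\big\|\nabla_\eta(\ell_j+r_j)(\hat w_j,\hat\eta_j)-\nabla_\eta\ell_j(z_j)\big\|=o(1).
\end{equation}

Fix $s>0$ and suppose $\max_j|a_j|>s$. There are $j,l$ with $a_j>0>a_l$ and $\max(a_j,-a_l)>s$. The direction $k^{lj}$ is feasible at $\hat\theta$, since $\hat w_j>0$. The derivative of $L$ at $\theta_\alpha$ along it is zero. Subtracting this and using (\ref{eta}), the one-sided derivative of $L_n$ at $\hat\theta$ along $k^{lj}$ equals $\Xi_l-\Xi_j+o(1)$, where
\[
\Xi_j=\partial_w(\ell_j+r_j)(\hat w_j,\hat\eta_j)-\partial_w(\ell_j+r_j)(w_j,\hat\eta_j).
\]
Here $\Xi_l=-\infty$ is possible if $\hat w_l=0$. By (\ref{conv}), $\Xi_l-\Xi_j\le-c_s$ for some $c_s>0$ depending on $s$. For large $n$ this contradicts minimality. So $\|\hat h\|_\infty=o(1)$, and in particular $\hat\theta$ is an interior point.

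\paragraph{Step 4: expansion and uniqueness.}
Put $\xi_j=\nabla r_j(z_j)$. The equation $\nabla L_n(\hat\theta)=0$ reads
\begin{equation}\label{exp}
\hat h=-\mathcal S\xi-\mathcal SN,
\end{equation}
where
\[
N_j=\nabla(\ell_j+r_j)(z_j+T_j\hat h)-\nabla(\ell_j+r_j)(z_j)-\nabla^2\ell_j(z_j)T_j\hat h .
\]
On $\mathcal E_n$ we have $\|N_j\|\le C\|T_j\hat h\|(\|T_j\hat h\|+\|E_j\|)$. By (\ref{S}) and Step 3, $\|\hat h\|_q\le C\|E\|_q+o(1)\|\hat h\|_q$. Hence
\begin{equation}\label{rates}
\|\hat h\|_\infty\le C\kappa_n,\qquad\|\hat h\|_2\le C\|E\|_2,\qquad\|\mathcal SN\|_2\le C\kappa_n\|E\|_2 .
\end{equation}

Now take two samples in $\mathcal E_n$ that differ in $d$ responses, and a minimizer for each. Mark the second by primes. One response affects at most two of the $E_j$, each by at most $Cm/n$. So $\|E-E'\|_1\le Cd/n$. The mean value theorem and (\ref{rates}) give
\[
\|N_j-N_j'\|\le C\kappa_n\big(\|T_j(\hat h-\hat h')\|+\|E_j-E_j'\|\big).
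\]
Subtract the two versions of (\ref{exp}) and use (\ref{S}) with $q=1$. This gives first $\|\hat h-\hat h'\|_1\le Cd/n$, and then
\begin{equation}\label{lip}
\|\mathcal SN-\mathcal SN'\|_1\le C\kappa_nd/n .
\end{equation}
The case $d=0$ shows that the minimizer is unique. With (\ref{rates}), this proves (a).

\paragraph{Step 5: normality about a constant.}
For non-random $y$ with $\|y\|_\infty\le C$, the sum $m^{-1}\sum_j\xi_j\cdot y_j$ is an average of $n$ independent, centred and uniformly bounded variables. Hence
\begin{equation}\label{lin}
\E\Big(\frac1m\sum_j\xi_j\cdot y_j\Big)^2\le C/n .
\end{equation}
With $v$ as in (\ref{dual}) for $\varphi=\varphi_e$, the linear term is such an average:
\[
\varphi_e(-\mathcal S\xi)=\sum_j\av{(\delta_{ij}-g_{ij})(mp_{ij})^\alpha S_{ij}[v]} .
\]
Its variance is $e^T\Sigma_ne/n$, and $c\le e^T\Sigma_ne\le C$ by Lemma \ref{lem:info}(iii) and (\ref{lin}). These bounds are uniform in $e$. Lyapunov's theorem therefore gives $\sqrt n\,\Sigma_n^{-1/2}[-\mathcal S\xi]_\tau\law\mathcal N(0,I)$.

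Let $X=\varphi_e(-\mathcal SN)$. By (\ref{lip}), $X$ is $C\kappa_n/n$-Lipschitz on $\mathcal E_n\subset\chi^n$ for the Hamming distance $d_H$. The function $\bar X(Y)=\min_{Y'\in\mathcal E_n}\{X(Y')+C\kappa_nd_H(Y,Y')/n\}$ extends $X$ to $\chi^n$ with the same constant. By the Efron--Stein inequality, $\Var\bar X\le C\kappa_n^2/n$. Thus
\begin{equation}\label{conc}
X=\E\bar X+O_P(\kappa_n/\sqrt n).
\end{equation}

\paragraph{Step 6: the size of the constant.}
Put $h^1=-\mathcal S\xi$ and $\zeta_j=-\partial_wr_j(z_j)/D_j$. By (\ref{dual}) and (\ref{lin}), $\E\varphi(h^1)^2\le C/n$ for each non-random $\varphi$ with $|\varphi|\le C\|\cdot\|_1$. This applies to the coordinates of $\dot\eta_j(h^1)$. Next, test the equation for $h^1$ with the direction $k$ that has $a_l(k)=m1(l=j)-1$ and $\dot\beta=0$. By (\ref{J}),
\[
D_ja_j(h^1)+\varphi(h^1)=-\partial_wr_j(z_j)+\frac1m\sum_l\xi_l\cdot y_l ,
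\]
with $\varphi$ of the above kind and with non-random bounded $y$. Consequently
\begin{equation}\label{loc}
\E\|T_jh^1-(\zeta_j,0)\|^2\le C/n .
\end{equation}

By (\ref{dual}), $X=-m^{-1}\sum_jN_j\cdot T_jv$. Taylor's formula gives
\[
N_j=\tfrac12\nabla^3\ell_j(z_j)[T_j\hat h,T_j\hat h,\cdot]+\nabla^2r_j(z_j)[T_j\hat h,\cdot]+O(\kappa_n\|T_j\hat h\|^2).
\]
We replace $T_j\hat h$ by $(\zeta_j,0)$. By (\ref{E2}), (\ref{rates}) and (\ref{loc}), both sequences have $\|\cdot\|_2$ norm $O_P(\sqrt{m/n})$, and their difference has norm $O_P(\kappa_n\sqrt{m/n}+n^{-1/2})$. The Cauchy--Schwarz inequality now gives $X=Q+O_P(\kappa_nm/n+\sqrt m/n)$, where
\begin{equation}\label{Q}
Q=-\frac1m\sum_j\Big\{\tfrac12\zeta_j^2\,\partial_w^2\nabla\ell_j(z_j)+\zeta_j\,\partial_w\nabla r_j(z_j)\Big\}\cdot T_jv .
\end{equation}

The $j$th summand is a quadratic form in $(E_j(\eta_j),\nabla E_j(\eta_j))$ with bounded coefficients. So $\E Q=O(m/n)$. Let $E_j^{-i}$ be $E_j$ without its $i$th term. Replacing $Y_i$ by an independent copy $Y_i'$ changes $Q$ by at most
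\[
Cn^{-1}\big(\|E^{-i}_{Y_i}\|+\|E^{-i}_{Y_i'}\|+m/n\big).
\]
The $E_j^{-i}$ satisfy (\ref{E2}) and are independent of $(Y_i,Y_i')$. The Efron--Stein inequality therefore gives $\Var Q\le Cm/n^2$.

Since $\sqrt m/n\le\kappa_n/\sqrt n$, a comparison with (\ref{conc}) shows that $\E\bar X-\E Q=O(\kappa_nm/n+\kappa_n/\sqrt n)$. We can thus choose a number $\mu$ between $\E\bar X$ and $\E Q$ with
\[
\mu=\E Q+O(\kappa_nm/n),\qquad X=\mu+O_P(\kappa_n/\sqrt n).
\]
Doing this for each coordinate vector $e$ defines $\mu_n$. With (\ref{exp}) and Step 5, this proves (b).

\paragraph{Step 7: at the model.}
The function $\phi(y)=y^{1+\alpha}-(1+\alpha^{-1})y^\alpha+\alpha^{-1}$ satisfies $\phi(y)\ge c(\sqrt y-1)^2$ on $[0,\infty)$. Indeed, the ratio of the two functions is positive and continuous, also at $y=1$, and tends to infinity. Hence, by (A3),
\[
m^\alpha\{H(\theta)-H(\theta_\alpha)\}=\sum_j\av{(mg_{ij})^\alpha g_{ij}\,\phi(p_{ij}(\theta)/g_{ij})}\ge c\sum_j\av{(\sqrt{p_{ij}(\theta)}-\sqrt{g_{ij}})^2}.
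\]
Lemma \ref{lem:info}(i) now gives (A4).

To compute $\E Q$, fix $j$ and drop it from the notation. Let a prime denote the derivative in $\eta$ along $\dot\eta_j(v)$. Put $\sigma_i=(\ln R_i)'$ and $\bar\sigma=\av{R_i^{1+\alpha}\sigma_i}/A$. At the model, at the point $z_j$,
\[
B=wA,\quad A'=(1+\alpha)A\bar\sigma,\quad B'=\alpha wA\bar\sigma,\quad D=w^{\alpha-1}A,\quad\zeta=E/A .
\]
From $\partial_w^2\ell=\alpha w^{\alpha-1}A+(1-\alpha)w^{\alpha-2}B$ and $\partial_wr=-w^{\alpha-1}E$ we get
\begin{align*}
\partial_w^3\ell&=-2(1-\alpha)w^{\alpha-2}A, & \partial_w^2r&=(1-\alpha)w^{\alpha-2}E,\\
(\partial_w^2\ell)'&=2\alpha w^{\alpha-1}A\bar\sigma, & (\partial_wr)'&=-w^{\alpha-1}E'.
\end{align*}
By the first line, the $w$-components in (\ref{Q}) cancel. By the second, $Q$ is the average over $j$ of $w^{\alpha-1}A^{-1}E(E'-\alpha\bar\sigma E)$. Moreover
\[
\E\{E(E'-\alpha\bar\sigma E)\}=\frac{\alpha m^2}n\av{p_{ij}(1-p_{ij})R_i^{2\alpha}(\sigma_i-\bar\sigma)}=\frac{\alpha mw}n\av{R_i^{1+2\alpha}(\sigma_i-\bar\sigma)}+O(n^{-1}).
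\]
Since $\sigma_{ij}-\bar\sigma_j=S_{ij}[v]-\bar S_j[v]$ and $J=m^\alpha\Psi_n$, definition (\ref{bias}) reads
\begin{equation}\label{bias2}
e^Tb_n=\frac\alpha m\sum_jw_j^\alpha\frac{\av{R_{ij}^{1+2\alpha}(\sigma_{ij}-\bar\sigma_j)}}{\av{R_{ij}^{1+\alpha}}} .
\end{equation}
Thus $\E Q=(m/n)e^Tb_n+O(n^{-1})$. The last term can be removed from $\mu_n$ without affecting (\ref{clt}). This proves (c).

\paragraph{Bounded $m$ and a general link.}
Given a compact interval, $F$ can be altered outside it so that its density stays smooth and positive and its far tails are logistic. The altered link satisfies (A1). For bounded $m$, (A3) keeps the cut-offs of $\theta_\alpha$ bounded. So the alteration can be made without changing the model on a fixed neighbourhood of $\theta_\alpha$.

Only Step 3 and the verification of (A4) use points outside this neighbourhood. For Step 3, the summands of $H_n$ are bounded and equicontinuous on $\bar\Theta$, so $\sup|H_n-H|=o_P(1)$. By (A4), $\|\hat h\|_\infty=o(1)$ on an event of probability tending to one, and we intersect $\mathcal E_n$ with it. For (A4) at the model, the Hellinger sum in Step 7 is at least $c$ when some $|\gamma_j|$ exceeds a large constant. For all other $\theta$, Lemma \ref{lem:info}(i) applies with an altered link. \qed

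\section{Proof of Theorem \ref{thm:sharp}}

(a) Regard all quantities as functions of the true slope $\beta$. At the model,
\begin{equation}\label{Jmodel}
J(h,k)=\frac1m\sum_jw_j^{1+\alpha}\av{R_{ij}^{1+\alpha}S_{ij}[h]S_{ij}[k]} .
\end{equation}
With respect to $\|\cdot\|_2$, this form is Lipschitz in $\beta$, and it is coercive by Lemma \ref{lem:info}(ii), uniformly in $n$. So the solution $v$ of $J(v,\cdot)=\varphi_e$ is bounded and Lipschitz in $\beta$.

At $\beta=0$ we have $R_{ij}=1$ and $\nabla\ln R_{ij}=(0,0,\psi_jx_i)$. With $\bar x=\av{x_i}$, this gives
\[
J(h,h)=\frac1m\sum_jw_j^{1+\alpha}\big(a_j(h)/w_j+\psi_j\bar x^T\dot\beta\big)^2+\mathcal I_{1+\alpha}\,\dot\beta^T\Gamma_n\dot\beta .
\]
Because $\sum_jw_j\psi_j=0$, the first term can be made zero for any given $\dot\beta$. So the slope block of $J^{-1}$ is $(\mathcal I_{1+\alpha}\Gamma_n)^{-1}$. For the functional $h\mapsto e^T\dot\beta$, the slope part of $v$ is therefore $v_\beta=(\mathcal I_{1+\alpha}\Gamma_n)^{-1}e+O(\|\beta\|)$.

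The ratio in (\ref{bias2}) is the covariance over $i$ of $R_{ij}^\alpha$ and $\sigma_{ij}$, under weights proportional to $R_{ij}^{1+\alpha}=1+O(\|\beta\|)$. Here $R_{ij}^\alpha=1+\alpha\psi_jx_i^T\beta+O(\|\beta\|^2)$ and $\sigma_{ij}=\psi_jx_i^Tv_\beta+O(\|\beta\|)$. The ratio is thus $\alpha\psi_j^2\beta^T\Gamma_nv_\beta+O(\|\beta\|^2)$, and (a) follows.

(b) If $m/\sqrt n\to0$, then $\sqrt n\mu_n\to0$ and (\ref{clt}) gives the claim. Otherwise, pass to a subsequence on which $m\ge c\sqrt n$.

By the formulas in Remark \ref{rem:links}, $R_{ij}$ and $\nabla R_{ij}$ extend holomorphically in $\beta$ to a fixed convex complex neighbourhood of $\mathcal B$. They are uniformly bounded there, and $\operatorname{Re}R_{ij}\ge c$. If the neighbourhood is small enough, (\ref{Jmodel}) is a small perturbation of a real coercive form, so its inverse is uniformly bounded. By (\ref{bias2}), the functions $b_n(\beta)$ are holomorphic and uniformly bounded on this neighbourhood.

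By Montel's theorem, a further subsequence converges to a holomorphic function $b$. By (a), and since $\mathcal I_\alpha/\mathcal I_{1+\alpha}\ge c$, the function $b$ is not identically zero. Its real zeros therefore form a Lebesgue null set. For every other $\beta$, Theorem \ref{thm:main}(b) and (c) show that $\sqrt n\,\Sigma_n^{-1/2}\mu_n$ stays away from zero along the subsequence. In view of (\ref{clt}), the uncorrected statistic cannot then converge to $\mathcal N(0,I)$. \qed

\section{Proof of Theorem \ref{thm:norm}}

Write (\ref{e1})--(\ref{e3}) as $\mathcal F_n(z)=0$. Let $z_0$ consist of the true $(u,\beta)$ and $\lambda=0$. At $z_0$ we have $\E U_j=\Delta_j$ and $\E M_j=0$, so $\E\mathcal F_n(z_0)=0$. Put $P_n=\mathcal F_n'(z_0)$ and $P=\E P_n$. In this section $\|\cdot\|_\infty$ is the ordinary maximum norm. By Lemma \ref{lem:info}(ii), $c|h|_\Delta^2\le\tilde\Psi_n(h,h)\le C|h|_\Delta^2$.

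\paragraph{Step 1: the system implies (\ref{norm}).}
Summation by parts shows that any sequences $\lambda_j,M_j$ satisfying (\ref{e2}) and (\ref{e3}) obey
\begin{equation}\label{weak}
\sum_j\{\lambda_j(\dot u_j-\dot u_{j-1})+M_j\cdot\dot\eta_j(h)\}=0\qquad\text{for every direction }h.
\end{equation}
At a solution near $z_0$, (\ref{e1}) gives $\Delta_j=U_j\ge0$, with equality exactly for the unobserved categories. For these, $M_j=0$. For an observed category,
\[
\lambda_j=\av{(\delta_{ij}-p_{ij})\omega_{ij}}/\Delta_j,\qquad M_j=\av{(\delta_{ij}-p_{ij})\omega_{ij}\nabla\ln R_{ij}} .
\]
So (\ref{weak}), for directions with $\dot u_j=\dot u_{j-1}$ at each unobserved $j$, is (\ref{norm}).

\paragraph{Step 2: $P$ has a bounded inverse.}
Let $P\dot z=y$, where $\dot z=(\dot u,\dot\lambda,\dot\beta)$ and $y=(y^u,y^\lambda,y^\beta)$. Put $h=(\dot u,\dot\beta)$ and $y_1^\lambda=0$. Denote the derivatives of $\E U_j$ and $\E M_j$ along $\dot z$ by $\Delta_j\pi_j$ and $\dot M_j$. Let $\sigma_{ij}=\pi_j+\nabla\ln R_{ij}\cdot\dot\eta_j(h)$. Near $z_0$ we have the identities
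\[
\av{(g_{ij}-R_{ij}\E U_j)\omega_{ij}}=\lambda_j\E U_j,\qquad \E M_j=\av{(g_{ij}-R_{ij}\E U_j)\omega_{ij}\nabla\ln R_{ij}} .
\]
The factor $g_{ij}-R_{ij}\E U_j$ vanishes at $z_0$. Differentiating therefore gives
\begin{equation}\label{der}
\dot\lambda_j=-\av{R_{ij}\omega_{ij}\sigma_{ij}},\qquad\dot M_j=-\av{p_{ij}\omega_{ij}\sigma_{ij}\nabla\ln R_{ij}} .
\end{equation}
The first block of $P\dot z=y$ reads $\dot u_k-\sum_{j\le k}\Delta_j\pi_j=y_k^u$. Summing the other two blocks by parts, as in (\ref{weak}), gives for every direction $h'$
\begin{equation}\label{weak2}
\sum_j\av{p_{ij}\omega_{ij}\sigma_{ij}S_{ij}[h']}=-\sum_jy_j^\lambda(\dot u_j'-\dot u_{j-1}')-y^\beta\cdot\dot\beta' .
\end{equation}
The right side is at most $C\|y\|_\infty|h'|_\Delta$.

Choose $\dot u_k'=\sum_{j\le k}\Delta_j(\pi_j+y_m^u)$ and $\dot\beta'=\dot\beta$. Then $\dot u_m'=0$, $|\dot u_k'-\dot u_k|\le2\|y\|_\infty$ and $|S_{ij}[h']-\sigma_{ij}|\le C\|y\|_\infty$. Hence $\tilde\Psi_n(h',h')\le C\|y\|_\infty|h'|_\Delta$, and so $|h'|_\Delta\le C\|y\|_\infty$. This bounds $\max_k|\dot u_k|$, $\|\dot\beta\|$ and $\sum_j\Delta_j|\pi_j|$ by $C\|y\|_\infty$.

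By (\ref{der}), the same bound holds for $\sum_j\Delta_j|\dot\lambda_j|$ and $\sum_j\|\dot M_j\|$. The first of these controls $\min_j|\dot\lambda_j|$. The second controls $\max_k|\dot\lambda_k-\dot\lambda_1|$, through the second block. Thus $\|\dot z\|_\infty\le C\|y\|_\infty$. As $P$ is a square matrix, $\|P^{-1}\|_\infty\le C$.

\paragraph{Step 3: $P_n$ has a bounded inverse.}
The matrix $K=P_n-P$ need not be small in norm. As in the theory of collectively compact approximation \cite{ans}, we show instead that $(P^{-1}K)^2$ is small.

We can write $(U_j,M_j)=\av{\delta_{ij}\Phi_i(\eta_j,\lambda_j)}$, where the $\Phi_i$ are non-random. They and their first two derivatives are bounded when $\|z-z_0\|_\infty\le c$. So $\mathcal F_n$ is an affine map plus an average of $n$ independent maps. Each coordinate of the $i$th map is a sum of at most two components of $\pm\Phi_i(\eta_{Y_i},\lambda_{Y_i})$, each multiplied by one of $1(Y_i\le k)$, $1(Y_i<k)$, $1(2\le Y_i\le k)$ and $1$. It follows that $\mathcal F_n'$ is bounded and $C$-Lipschitz in the maximum norm on this ball. Also, $\|\mathcal F_n(z_0)\|_\infty=O_P(n^{-1/2})$ by Lemma \ref{lem:max}.

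Let $\|\cdot\|_V$ be the maximum norm plus the total variations in $k$ of the first two blocks. Then
\[
\|K\dot z\|_V\le C\|\dot z\|_\infty,\qquad\|P^{-1}y\|_V\le C\|y\|_V,\qquad\|K\dot z\|_\infty\le W_n\|\dot z\|_V,
\]
with $W_n=O_P(n^{-1/2})$. The first bound holds because each indicator is monotone in $k$. For the same reason, the first two blocks of $P\dot z$ differ from $(\dot u_k)$ and $(\dot\lambda_k-\dot\lambda_1)$ by sequences of variation at most $C\|\dot z\|_\infty$. With Step 2, this gives the second bound. The third follows from summation by parts and Lemma \ref{lem:max}, applied to the components of $\nabla\Phi_i$.

With $\Lambda=P^{-1}K$ we get $\|\Lambda\|_\infty\le C$ and $\|\Lambda^2\|_\infty\le CW_n$. So, with probability tending to one, $P_n^{-1}=(I-\Lambda)(I-\Lambda^2)^{-1}P^{-1}$ exists and has norm at most $C$.

\paragraph{Step 4: the root and the pilot.}
By Step 3, with probability tending to one the map $z\mapsto z-P_n^{-1}\mathcal F_n(z)$ is a contraction of a ball of small fixed radius about $z_0$. The unique zero $\tilde z$ of $\mathcal F_n$ in this ball satisfies
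\begin{equation}\label{root}
\|\tilde z-z_0\|_\infty=O_P(n^{-1/2}),\qquad\|\tilde z-z_0+P_n^{-1}\mathcal F_n(z_0)\|_\infty=O_P(n^{-1}).
\end{equation}
On the ball, $\mathcal F_n'$ is Lipschitz and has a bounded inverse. So Newton's iteration converges to $\tilde z$ from every point of a smaller fixed ball.

It remains to check that the pilot is consistent. By Lemma \ref{lem:max} and the definition of $\check\theta$,
\[
\max_k\big\|\av{(1,x_i^T)^T\{F(\check\gamma_k-x_i^T\check\beta)-F(\gamma_k-x_i^T\beta)\}}\big\|=o_P(1).
\]
Take $k$ with $u_k\in[c/2,1-c/2]$. The first coordinate keeps $\check\gamma_k$ in a fixed bounded interval, with probability tending to one. Taking the inner product with $(\check\gamma_k-\gamma_k,\beta-\check\beta)$, and using $f>0$ and (A2), we get $\check\beta-\beta=o_P(1)$. The first coordinate and $G_u\ge c$ then give $\max_k|\check u_k-u_k|=o_P(1)$. This proves (a).

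\paragraph{Step 5: the linear term.}
Put $Z=-P^{-1}\mathcal F_n(z_0)$. Then
\[
-P_n^{-1}\mathcal F_n(z_0)=(I+\Lambda)^{-1}Z=Z-\Lambda Z+\Lambda^2(I+\Lambda)^{-1}Z .
\]
The last term is $O_P(n^{-1})$. We have $Z=\av{Z_i}$ and $\Lambda=\av{\Lambda_i}$, where $Z_i$ and $\Lambda_i$ are centred functions of $Y_i$ with norms at most $C$. In any one coordinate of $\Lambda Z=n^{-2}\sum_{i,l}\Lambda_iZ_l$, the diagonal terms contribute $O(n^{-1})$. Off-diagonal terms belonging to different pairs $\{i,l\}$ are uncorrelated, so together they contribute $O_P(n^{-1})$. By (\ref{root}), $\tilde\tau_\alpha-\tau_\alpha=[Z]_\tau+O_P(n^{-1})$.

To identify the $(u,\beta)$ part $h$ of $Z$, apply Step 2 with $y=-\mathcal F_n(z_0)$, and evaluate $U_j$ and $M_j$ at $z_0$. The first block gives $S_{ij}[h]=\sigma_{ij}+(U_j-\Delta_j)/\Delta_j$. After summation by parts, the right side of (\ref{weak2}) is $\sum_jM_j\cdot\dot\eta_j(h')$. Since $\av{(\delta_{ij}-U_jR_{ij})\omega_{ij}}=0$, this equals $\sum_j\av{(\delta_{ij}-U_jR_{ij})\omega_{ij}S_{ij}[h']}$. Combining the two facts,
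\[
\tilde\Psi_n(h,h')=\sum_j\av{(\delta_{ij}-p_{ij})\omega_{ij}S_{ij}[h']}\qquad\text{for all }h'.
\]
This is the expansion in (b). The vector $[Z]_\tau$ is an average of independent, centred and bounded vectors, with covariance $\tilde\Sigma_n/n$. So the eigenvalues of $\tilde\Sigma_n$ are at most $C$, and they are at least $c$ by Lemma \ref{lem:info}(iii). Lyapunov's theorem completes the proof of (b).

Finally, let the true cut-offs be bounded. On a fixed ball about $z_0$, the system (\ref{e1})--(\ref{e3}) then involves $F$ only on a compact interval. The first coordinate in Step 4 keeps all the $\check\gamma_k$ in a compact interval as well. We may therefore give $F$ logistic tails, as in the proof of Theorem \ref{thm:main}, and the argument above applies. \qed

\section{Proof of Theorem \ref{thm:bp}}

(a) Let $\mathcal P$ be the closure of the set of arrays $p(\theta)=(p_{ij}(\theta))$, $\theta\in\Theta$. It is compact. The objective
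\[
\mathcal H(q,h)=\sum_{i,j}\{q_{ij}^{1+\alpha}-(1+\alpha^{-1})h_{ij}q_{ij}^\alpha\}
\]
is jointly continuous in $(q,h)$. We show that, if all $h_{ij}>0$, no minimizer $q$ over $\mathcal P$ has a zero entry.

Suppose that $q=\lim p(\theta_M)$ has a zero entry. It is enough to find, for arbitrarily small $s>0$, an array $q'\in\mathcal P$ such that $\max|q_{ij}'-q_{ij}|\le Cs$, and $q'_{ij}\ge cs$ at some zero entry of $q$. For then $\mathcal H(q',h)-\mathcal H(q,h)\le Cs-cs^\alpha<0$.

Pass to a subsequence along which all the linear forms $\gamma_j-x_i^T\beta$ and $\gamma_{j+1}-\gamma_j$ in the finite cut-offs converge in $[-\infty,\infty]$. There are two cases.

\emph{All limits are finite.} By the spanning condition, $\theta_M$ converges to a point with weakly ordered cut-offs. As $q$ has a zero entry, two of these coincide. Replacing each $\gamma_j$ by $\gamma_j+js$ gives the required $q'$.

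\emph{Some $\gamma_j-x_i^T\beta$ diverges.} Consider the linear map that sends $\theta$ to the forms with finite limits. Its range is closed, and it has a linear right inverse on that range. So we may change $\theta_M$ by $o(1)$ to make these forms equal to their limits. For large $M$, the new point $\theta_M'$ has weakly ordered cut-offs, and $q'=p(\theta_M')\in\mathcal P$. Let $s$ be the largest difference between a cumulative probability of $q'$ and the corresponding one of $q$. Then $0<s\to0$, and all entries change by at most $2s$. The maximum is attained where the cumulative probability of $q$ is $0$ or $1$. So a block of zero entries in one row of $q$ receives total mass $s$, and one of them receives at least $s/m$.

Now take any sequence $h_M$ of $\epsilon$-contaminations, and points $\theta_M\in\Theta$ that minimize $\mathcal H(p(\cdot),h_M)$ up to $o(1)$. Along a subsequence, $h_M\to h$ with $h_{ij}\ge(1-\epsilon)g_{ij}>0$, and $p(\theta_M)\to q$. The limit $q$ minimizes $\mathcal H(\cdot,h)$ over $\mathcal P$, so all its entries are positive. Hence every $\gamma_j-x_i^T\beta$ has a finite limit, and these limits increase strictly in $j$. By the spanning condition, $\theta_M$ converges in $\Theta$. For constant $h_M$ this proves existence. In general it proves that the set of all minimizers is relatively compact in $\Theta$.

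(b) Take the logit link and $(x_1,x_2,x_3)=(-1,0,1)$. For $\alpha=1$ the functional minimizes $\sum_i\|p_i(\theta)-h_i\|^2$, where $p_i$ and $h_i$ are the rows of the arrays. Consider the boundary point $\theta^\circ$ with $(u_1,u_2,\beta)=(0,\frac12,1)$, and let $p^\circ=p(\theta^\circ)$. At $\theta^\circ$,
\[
\partial_{u_1}p_i=e^{-x_i}(1,-1,0),\qquad\partial_{u_2}p_i=4f(x_i)(0,1,-1),\qquad\partial_\beta p_i=-x_if(x_i)(0,1,-1).
\]
These three arrays are linearly independent. So, for all $h$ near $p^\circ$, the objective is strictly convex in $(u_1,u_2,\beta)$ on a fixed ball about $\theta^\circ$. For such $h$, any minimizer over $\mathcal P$ is near $p^\circ$. Every point of $\mathcal P$ near $p^\circ$ comes from a parameter in this ball with $u_1\ge0$. The minimizer over $\mathcal P$ is therefore unique and depends continuously on $h$.

Let $(d_1,d_2,d_3)=(1,-2,1)$. For small $s>0$ put
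\[
h_i^\circ=p_i^\circ+\frac{s\,d_i}{f(x_i)}(0,1,-1)+s^2(2,-1,-1).
\]
For $h=h^\circ$, the derivatives of the objective at $\theta^\circ$ in $u_2$ and $\beta$ vanish, because $\sum d_i=\sum d_ix_i=0$. The derivative in $u_1$ is $2s\sum_id_i(1+e^{-x_i})^2+O(s^2)$. This is positive, since $x\mapsto(1+e^{-x})^2$ is strictly convex. So the minimizer for $h^\circ$ is $\theta^\circ$.

Let $g$ be the model with parameter $(u_1,\frac12,1)$. Choose first $s$ and then $u_1>0$ so small that $g$ and $h^\circ$ are near $p^\circ$ and $h^\circ_{ij}\ge(1-\epsilon)g_{ij}$ for all $i,j$. Every point of the segment from $g$ to $h^\circ$ is then an $\epsilon$-contamination of $g$. Along this segment, the coordinate $u_1$ of the minimizer moves continuously from a positive value to zero. As its first zero is approached, the functional remains in $\Theta$ and $\gamma_1\to-\infty$. \qed

\end{document}
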